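\documentclass[twocolumn,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A limit to the noise tolerance of Support Vector Machines\\ storing random Gaussian patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how well a Support Vector Machine can protect $P$ Gaussian training patterns, with random unbiased classes, against a corruption of its inputs. For every map into a $D$-dimensional feature space, chosen before the patterns are drawn, we prove that the margin in input space is asymptotically at most Gardner's perceptron stability $\kappa_G(P/D)$. For every Borel map, the error on training patterns corrupted by Gaussian noise of variance $\Delta^2$ is at least $\exp[-(\kappa_G^2+o(1))/2\Delta^2]$, when $P\to\infty$ at fixed $P/D$ and then $\Delta\to0$. Both bounds are attained if the input dimension is at least $D$. For the quadratic machines of Buhot and Gordon, with many new features and an intermediate number of patterns, we construct weights that reach nearly half of this exponent.
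\end{abstract}

\maketitle

A {\it Support Vector Machine} (SVM) sends its inputs to a feature space through a map fixed in advance, and separates them there with a hyperplane~\cite{CV}. The map may be chosen freely, and one would like to know what this freedom can achieve. For the storage of random classes the answer is due to Cover~\cite{Cover}: $D$ features store at most about $2D$ patterns, like a perceptron with $D$ inputs. Cover's argument does not say whether a stored pattern is still recognized after a small perturbation. For the perceptron this is governed by the maximal stability, computed by Gardner~\cite{Gardner}. For a nonlinear map, a large margin in feature space need not protect the inputs at all.

Buhot and Gordon~\cite{BG} exhibited this difficulty with the maps
\begin{equation}
\label{gated}
\Phi(\xi)=\{\xi,\phi(\lambda_1)\xi,\dots,\phi(\lambda_k)\xi\},
\end{equation}
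where $\xi\in\R^N$ and the $\lambda_i$ are $k$ of its coordinates. Using replicas, they estimated the error $\epsilon_t$ of the trained machine on training patterns corrupted by noise of small amplitude $\Delta$. At margin $\kappa$ they found $\epsilon_t\sim\exp(-\kappa^2/2\Delta^2)$ for the perceptron, but only $\exp(-h(k)\kappa/\Delta)$ for $\phi(\lambda)=\lambda$, and $\epsilon_t\sim\Delta$ for $\phi={\rm sign}$. This leaves open how small $\epsilon_t$ can be made with other weights or other features.

The closest later results are the laws of robustness. Bubeck and Sellke~\cite{BS} bounded from below the Lipschitz constant of a function that fits noisy classes. Their bound assumes a Lipschitz parametrization with bounded weights, and loses a logarithm. There are related bounds for random features~\cite{RF}, and for two-layer piecewise linear networks with unbounded weights~\cite{Shmalo}. Von Berg {\it et al.}~\cite{Berg} bounded the mean distance to the decision surface for finite families of classifiers, and a related quantity for Lipschitz families. These works suggest a margin of order $\sqrt{D/P}$. They do not determine its value, and they do not cover arbitrary features.

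Here we show that, for Gaussian patterns with random unbiased classes, Gardner's formula bounds the input-space margin of {\it every} feature map, at every value of $P/D$. It also bounds the decay of $\epsilon_t$ at small noise. We assume no continuity or symmetry of the map, and no bound on the weights. The proof replaces the neighborhood of each pattern by a random spherical simplex, and then assembles simplices of opposite classes so that the Borsuk--Ulam theorem applies. The use of topology was suggested by Gromov's waist inequality and its version for odd maps~\cite{Gromov}; the Borsuk--Ulam theorem has also served to bound the dimension of linear representations~\cite{HHM}. The replacement step is in the spirit of Gordon's escape theorem~\cite{Gordon} and of the conic Steiner formula~\cite{MT}.

The patterns $\xi^1,\dots,\xi^P$ are independent standard Gaussian vectors of $\R^N$. Their classes $\tau^\mu=\pm1$ are fair signs, independent of each other and of the patterns. The map $\Phi:\R^N\to\R^D$ does not depend on the training set, while the weights $J\in\R^D$ may depend on it in any way. The output is the sign of $J\cdot\Phi$, and a zero counts as an error. A threshold is just one more feature. We say that $J$ has {\it input margin} $\kappa$ if $\tau^\mu J\cdot\Phi(x)>0$ for all $\mu$ and all $x$ with $|x-\xi^\mu|\le\kappa$. A {\it corrupted copy} of $x$ is $x+\Delta\eta$, with $\eta$ a standard Gaussian vector, and
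\begin{equation}
\epsilon_t=\frac1P\sum_\mu \Pr\nolimits_\eta\big[\tau^\mu J\cdot\Phi(\xi^\mu+\Delta\eta)\le0\big].
\end{equation}
With $z$ a standard Gaussian number, put
\begin{equation}
A(\kappa)=\E\,(\kappa+z)_+^2 .
\end{equation}
Gardner's stability $\kappa_G(a)$ is the solution of $aA(\kappa)=1$ for $a<2$. We set $\kappa_G(a)=0$ for $a\ge2$.

Our main result is the following. {\it Fix $a>0$ and $\kappa>\kappa_G(a)$. There are positive constants $C,c,\Delta_0$, depending only on $a$ and $\kappa$, such that for all $N$, $D$ and $P\ge aD$:}

(I) {\it For any map $\Phi$, outside an event of probability at most $Ce^{-cP}$, no $J$ has input margin $\kappa$.}

(II) {\it For any Borel map $\Phi$ and any $0<\Delta<\Delta_0$, outside an event of probability at most $Ce^{-cP}$, every $J$ satisfies}
\begin{equation}
\label{main}
\epsilon_t>\exp(-\kappa^2/2\Delta^2).
\end{equation}

The value $\kappa_G$ cannot be lowered in either statement. Take $N\ge D$ and let $\Phi$ keep the first $D$ coordinates. Gardner's formula has been proved~\cite{ST}: if $P/D\to a$ and $0<\kappa<\kappa_G(a)$, then with probability tending to one some unit vector $J$ has $\tau^\mu J\cdot\Phi(\xi^\mu)>\kappa$ for all $\mu$. This $J$ has input margin $\kappa$, and $\epsilon_t\le\exp(-\kappa^2/2\Delta^2)$.

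For the maps (\ref{gated}) with $P=\alpha N$, the bound is $\kappa_G(\alpha/(k+1))$. This is the expression obtained in~\cite{BG} for the feature-space margin of the sign gates. It is thus a ceiling, in input space, for all machines with that number of features.

We start with the geometric inequality on which both proofs rest. Given independent standard Gaussian vectors $g_1,\dots,g_d$ of $\R^N$, the {\it simplex of size $d$} that they generate is
\[
\Sigma_d=\Big\{\sum_i u_ig_i:\ u_i\ge0,\ \sum_iu_i^2=1\Big\}.
\]
For $\kappa>0$ let $Y=(\kappa+z)_+$ and
\begin{equation}
\label{pi}
\pi_d=\frac1\kappa\,\E\Big[Y\,e^{-2\kappa Y}\frac{(2\kappa Y)^d}{d!}\Big],\qquad d\ge1 .
\end{equation}
{\it The $\pi_d$ add up to one. For every closed set $Z\subset\R^N$ and a standard Gaussian vector $g$,}
\begin{equation}
\label{compare}
\Pr[\dist(g,Z)>\kappa]\le\sum_{d\ge1}\pi_d\Pr[\Sigma_d\cap Z=\emptyset].
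\end{equation}

To prove this, take $Z$ nonempty and write $h(x)=\dist(x,Z)$. As in the argument of Maurey and Pisier~\cite{Pisier}, we rotate $g$ towards an independent copy $g'$, setting $g_\theta=g\cos\theta+g'\sin\theta$. Define the closed set
\[
Z'=\{x:\ x\cos\theta+g'\sin\theta\in Z\ \text{for some}\ \theta\in[0,\tfrac\pi2]\}.
\]
Put $h_1=h(g)$, $h_2=\dist(g,Z')$ and $R(\theta)=h(g_\theta)^2/\cos^2\theta$. The function $R$ is locally Lipschitz on $[0,\pi/2)$. If $g'\notin Z$, then $h_2^2=\inf R$, and $R\to\infty$ as $\theta\to\pi/2$. Let $f$ be smooth and nonincreasing on $[0,\infty)$, with compact support. A function that ends at zero is bounded by its total decrease, so in all cases
\[
f(h_2^2)\le f(0)\,{\bf 1}_{g'\in Z}+\int_0^{\pi/2}|f'(R)|\,(\dot R)_+\,d\theta .
\]
At fixed $\theta$, the vectors $g_\theta$ and $\dot g_\theta$ are independent standard Gaussians, and $|\nabla h|=1$ almost everywhere outside $Z$. Hence, given $g_\theta$, the derivative $\dot R$ has the law of $2h(z+h\tan\theta)/\cos^2\theta$, where $h=h(g_\theta)$. In particular it vanishes when $h=0$. We average, use that $h(g_\theta)$ has the law of $h_1$, and substitute $y=h_1\tan\theta$. Since $A'(y)=2\E(y+z)_+$, we obtain
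\begin{multline}
\label{rice}
\E f(h_2^2)\le f(0)\Pr[h_1=0]\\
+\E\Big[{\bf 1}_{h_1>0}\int_0^\infty|f'(h_1^2+y^2)|\,A'(y)\,dy\Big].
\end{multline}

The integral in (\ref{rice}) can be inverted with a positive kernel. For $p>0$ set $q=\sqrt{1+2p}$ and $b=2/(1+q)$. From $A'(y)=y+\E|y+z|$ we get
\[
\int_0^\infty e^{-py^2}A'(y)\,dy=\frac{1+q}{2p}=\frac1{bp}.
\]
Let $\vartheta=Uz^2$, with $U$ uniform on $[0,1]$ and independent of $z$. Then $\E e^{-p\vartheta}=(q-1)/p=b$. The product of the two transforms is $1/p$. Therefore the image of $A'(y)dy$ under $y\mapsto y^2$, convolved with the law of $\vartheta$, is Lebesgue measure on $[0,\infty)$.

Now choose $f(t)=\E F(t+\vartheta)$, where $F$ is smooth and nonincreasing, with compact support. The inner integral in (\ref{rice}) becomes $F(h_1^2)$. Letting $F$ decrease to the indicator of $[0,t]$ gives, for $t\ge0$ and an independent $\vartheta$,
\begin{multline}
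\label{step}
\Pr[h_1^2\le t]\ge\Pr[h_2^2+\vartheta\le t]\\
+\Pr[\vartheta>t]\Pr[h_1=0].
\end{multline}

We iterate this inequality. Set $Z_1=Z$ and $Z_{d+1}=(Z_d)'$, with a new vector $g'$ at each step, and let $h_d=\dist(g,Z_d)$. In spherical coordinates one sees that $h_d=0$ exactly when $Z$ meets the simplex generated by $g$ and the first $d-1$ new vectors. Let $S_d$ be the partial sums of independent copies of $\vartheta$, with $S_0=0$. Apply (\ref{step}) to $Z_d$ with $t=\kappa^2-S_{d-1}$, whenever this is nonnegative. The resulting inequalities telescope, and
\[
\Pr[h_1\le\kappa]\ge\sum_{d\ge1}\Pr[S_{d-1}\le\kappa^2<S_d]\,\Pr[\Sigma_d\cap Z\ne\emptyset].
\]

The coefficients in this sum add up to one, and it remains to identify them. Their Laplace transforms in $t=\kappa^2$ are $(b^{d-1}-b^d)/p=b^{d+1}/2$. With $x=\kappa Y$, Eq.~(\ref{pi}) reads
\[
\pi_d=\int_0^\infty\frac{x\,e^{-(x-t)^2/2t}}{\sqrt{2\pi t^3}}\;e^{-2x}\frac{(2x)^d}{d!}\,dx .
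\]
The first factor is the inverse Gaussian density in $t$, whose transform is $e^{-(q-1)x}$. So the transform of $\pi_d$ is also $2^d/(1+q)^{d+1}=b^{d+1}/2$. Both functions are continuous for $t>0$, hence equal. This proves (\ref{compare}).

The next step counts how many simplices a machine can accommodate. Assume for now that $\Phi$ is continuous. Call a list of nonempty compact sets $X_j$ with classes $\tau_j$ {\it free} if no choice of points $x_j\in X_j$ puts the origin in the convex hull of the $\tau_j\Phi(x_j)$. Consider independent simplices, of which $n_{\tau d}$ have class $\tau$ and size $d$. Let $Q(n)$ be the probability that they form a free list. It is nonincreasing in each $n_{\tau d}$.

{\it If $aA(\kappa)>1$, there are positive $d_0,\delta,C,c$, depending only on $a$ and $\kappa$, such that for $P\ge aD$,}
\begin{equation}
\label{count}
Q(n)\le Ce^{-cP}
\end{equation}
{\it whenever $n_{\tau d}\ge(1-\delta)\pi_dP/2$ for both classes and all $d\le d_0$.}

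The reason is that (\ref{pi}) is a mixture of Poisson weights, so that it can be produced by splitting sets at random in two. Define
\[
w_s=\frac1{2\kappa}\,\E\Big[Y\,e^{-4\kappa Y}\frac{(4\kappa Y)^s}{s!}\Big].
\]
Summing the exponential series gives
\begin{equation}
\label{thin}
\sum_{s\ge d}w_s\binom sd2^{-s}=\frac{\pi_d}2,\qquad\sum_s s\,w_s=2A(\kappa).
\end{equation}
Fix $d_0$ and $\delta$ with $(1-2\delta)\sum_{s\le d_0}sw_s>2/a$. For $1\le s\le d_0$, form $\lfloor(1-2\delta)w_sP\rfloor$ {\it cells}, each holding $s$ independent Gaussian generators. Their total number $M$ of generators satisfies $M\le2A(\kappa)P$ and $M/2-D\ge cP-C$. Here and below the values of $C$ and $c$ may change.

Give each generator an independent fair sign. In each cell the positive generators, if there are any, generate a simplex of class $+1$, and the negative ones a simplex of class $-1$. Given the signs, all these simplices are independent. Let $n'_{\tau d}$ count them. By (\ref{thin}), $\E n'_{\tau d}\le(1-2\delta)\pi_dP/2$. The cells are independent, so Hoeffding's inequality gives $n'\le n$ in every component, except with probability $Ce^{-cP}$. Consequently
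\[
Q(n)\le\E Q(n')+Ce^{-cP}.
\]

To bound $\E Q(n')$, fix the generators and count the sign vectors that give a free list. For a cell $j$ with generators $g_i$, and a vector $v\ge0$, put
\[
\Psi_j(v)=|v|\,\Phi\Big(\sum_iv_ig_i/|v|\Big),\qquad\Psi_j(0)=0 .
\]
For $u\in\R^M$, let $u_j^+$ and $u_j^-$ be the positive and negative parts of its components in cell $j$, and set
\begin{equation}
\label{odd}
G(u)=\sum_j\big[\Psi_j(u_j^+)-\Psi_j(u_j^-)\big]\in\R^D .
\end{equation}
The map $G$ is continuous and odd, although $\Phi$ has no symmetry. If a sign vector gives a free list, then $G$ has no zero in the corresponding closed orthant, apart from the origin.

By Sauer's lemma~\cite{Sauer}, any family of more than $\sum_{i\le D}\binom Mi$ sign vectors takes all possible values on some $D+1$ coordinates. If the free sign vectors were that numerous, $G$ would have no zero on the unit sphere of these $D+1$ coordinates. But the Borsuk--Ulam theorem~\cite{Matousek} states that a continuous odd map from this sphere to $\R^D$ has a zero. Thus
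\[
\E Q(n')\le2^{-M}\sum_{i\le D}\binom Mi\le Ce^{-cP},
\]
which proves (\ref{count}).

We can now prove (I), first for continuous $\Phi$. If some $J$ has input margin $\kappa$, the closed balls of radius $\kappa$ around the patterns form a free list. Fix the classes and all members of the list but one. Let $Z$ be the set of $x$ for which the list is not free when that member is $\{x\}$. By compactness $Z$ is closed, and the list is free exactly when that member avoids $Z$. By (\ref{compare}), replacing the ball by an independent simplex, of size $d$ with probability $\pi_d$, cannot lower the probability that the list is free.

We replace the $P$ balls in turn. The resulting counts $n_{\tau d}$ are binomial with means $\pi_dP/2$. They satisfy the hypothesis of (\ref{count}) except with probability $Ce^{-cP}$, and (I) follows.

For an arbitrary $\Phi$, choose $\kappa_0$ strictly between $\kappa_G(a)$ and $\kappa$. Interpolate $\Phi$ multilinearly from its values on a cubic lattice whose cubes have diameter $\kappa-\kappa_0$. The new map is continuous. Its value at $x$ is a convex combination of values of $\Phi$ within distance $\kappa-\kappa_0$ of $x$. Weights with input margin $\kappa$ for $\Phi$ therefore have input margin $\kappa_0$ for the new map, and the continuous case applies.

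Statement (II) needs a further idea. The misclassified points provided by (I) might form a set that the noise almost never visits. We therefore build simplices out of points that are distributed {\it exactly} like corrupted copies. Fix
\[
\kappa_G(a)<\kappa_0<\kappa_1<\kappa_2<\kappa,
\]
and take $\pi_d$, $d_0$ and $\delta$ as above for the value $\kappa_0$. In this part $o(1)$ refers to $\Delta\to0$, and is uniform in $N,D,P$ and $\Phi$.

Let $\Delta<1$, $L=\lceil2^{d_0}/\Delta\rceil$ and $d\le d_0$. The standard triangulation of $[0,L]^d$ has as simplices the increasing chains of integer points whose first and last elements differ by a vector in $\{0,1\}^d$. Restrict it to the faces where some coordinate equals $L$, and project radially. This triangulates the nonnegative part of the unit sphere. The triangulation is invariant under permutations of the coordinates, and on a coordinate subspace it reduces to the one of lower dimension. It has at most $n_F=d_0!\,L^{d_0}$ maximal simplices, or {\it facets}, each with $d$ vertices. A vertex $v$ has at most $2^{d_0+1}$ neighbors $v'$, and they satisfy $1-v\cdot v'\le d_0/2L^2$.

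Define a matrix on the vertices by
\begin{equation}
\label{cov}
K(v,v')=\begin{cases}1+\Delta^2&v=v',\\ 1&v,v'\ \text{neighbors},\\ v\cdot v'&\text{otherwise}.\end{cases}
\end{equation}
The matrix $K(v,v')-v\cdot v'$ has diagonal $\Delta^2$. The other entries of a row are nonnegative and add up to at most $2^{d_0}d_0/L^2\le\Delta^2$, so it is positive semidefinite. Let $\beta_v$ be centered Gaussian vectors, independent of the generators, whose $N$ coordinates are independent and have this covariance. The {\it noisy simplex} of size $d$ is the triangulation with the point
\[
x_v=\sum_iv_ig_i+\beta_v
\]
attached to each vertex. Each coordinate of these points has covariance $K$.

With one more independent standard Gaussian vector $g_*$, give each facet $T$ the center
\[
c_T=\frac1{d+\Delta^2}\sum_{v\in T}x_v+\frac{\Delta}{\sqrt{d+\Delta^2}}\,g_* .
\]
By (\ref{cov}), each coordinate of $c_T$ has variance one, and covariance one with that of $x_v$ for every $v\in T$. Hence $c_T$ is a standard Gaussian vector and, given $c_T$, the points of $T$ are $d$ independent corrupted copies of it.

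The centers stay close to $\Sigma_d$ in the following sense. Let $v\in T$ and $y=\sum_iv_ig_i$. The coordinates of $y-c_T$ have variance at most $4\Delta^2$. For any $1$-Lipschitz function $h$ and any $r>0$,
\begin{equation}
\label{close}
\Pr[h(y)-h(c_T)>r]\le e^{-r^2/8\Delta^2}.
\end{equation}
This is Schechtman's observation~\cite{Schechtman}. The vectors $y+c_T$ and $y-c_T$ are independent. Given the first, $h(y)-h(c_T)$ is an odd $1$-Lipschitz function of the second, and Gaussian concentration applies.

The {\it cloud} of a pattern is a set of $m=\lceil\exp(\kappa_2^2/2\Delta^2)\rceil$ independent corrupted copies of it. Consider a list of clouds and noisy simplices, each with a class. Select all points of each cloud and the points of one facet of each noisy simplex. The list is now called free if no such selection puts the origin in the convex hull of the vectors $\tau\Phi(x)$.

The bound (\ref{count}) holds for noisy simplices, with the same constants and for any Borel $\Phi$. To see this, let each cell of size $s$ carry a noisy simplex of size $s$. The signs determine two complementary coordinate faces. Their vertices are orthogonal and are not neighbors, so by (\ref{cov}) the two faces are independent noisy simplices. Take for $\Psi_j$ the map that is linear on the cone over each facet and equals $\Phi(x_v)$ at each vertex $v$. Then (\ref{odd}) is again continuous and odd, and the rest of the proof is unchanged.

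We next replace one cloud by a noisy simplex. Fix the classes and the other members of the list. Call a finite set {\it fatal} if the list is not free when that set takes the place of the cloud. A set containing a fatal set is fatal. Let $Z$ be the set of $x$ such that $d_0$ corrupted copies of $x$ are fatal with probability at least $\Delta/n_F$. This probability is continuous in $x$, so $Z$ is closed. Write $h=\dist(\cdot,Z)$, with $h=\infty$ if $Z$ is empty. We claim that
\begin{equation}
\label{cloud}
\Pr[\text{the cloud is not fatal}]\le\Pr[h(\xi)>\kappa_1]+o(1).
\end{equation}

Indeed, suppose that $x\in Z$ and $|x-\xi|\le\kappa_1$. A set of $m_0=d_0\lceil n_F/\Delta^2\rceil$ corrupted copies of $x$ is fatal with probability at least $1-e^{-1/\Delta}$, and $m_0$ is polynomially bounded in $1/\Delta$. We extract such a set from the cloud of $\xi$ by rejection. Let $\rho$ be the density of a copy of $x$ with respect to a copy of $\xi$, and put $\rho_0=\exp[(\kappa_1^2+\kappa_2^2)/4\Delta^2]$. For a copy of $x$, $\ln\rho$ is Gaussian, with mean at most $\kappa_1^2/2\Delta^2$ and variance at most $\kappa_1^2/\Delta^2$. So $\rho>\rho_0$ has probability at most $e^{-c/\Delta^2}$.

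Keep each point of the cloud with probability $\rho\,{\bf 1}_{\rho\le\rho_0}/\rho_0$. The points kept are independent, and the law of each is within $e^{-c/\Delta^2}$, in total variation, of that of a copy of $x$. For small $\Delta$ their number is binomial with mean at least $m/2\rho_0$, which is exponentially large in $1/\Delta^2$. Thus the cloud contains a fatal set with probability $1-o(1)$, which proves (\ref{cloud}).

Apply (\ref{compare}), with radius $\kappa_0$, to the set $\{h\le\kappa_1-\kappa_0\}$. This gives
\[
\Pr[h(\xi)>\kappa_1]\le\sum_d\pi_d\Pr[h>\kappa_1-\kappa_0\ \text{on}\ \Sigma_d].
\]
Let $d\le d_0$. By (\ref{close}) and a union bound over the facets, the probability that $h>\kappa_1-\kappa_0$ on $\Sigma_d$ while some center lies in $Z$ is $o(1)$. The probability that some facet is fatal while its center lies outside $Z$ is at most $n_F\cdot\Delta/n_F$. Hence, for any fixed $\omega>0$ and small enough $\Delta$,
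\begin{multline}
\label{swap}
\Pr[\text{free with the cloud}]\\
\le\sum_{d\le d_0}\pi_d\Pr[\text{free with a noisy simplex of size }d]\\
+\Big(\omega+\sum_{d>d_0}\pi_d\Big)\Pr[\text{free with the member deleted}].
\end{multline}
The last factor may be inserted because the left side vanishes when the other members are not free. The inequality is preserved by averaging over the other members.

Suppose now that some $J$ violates (\ref{main}). (This event is a projection of a Borel set, so it is measurable.) Given the training set, the mean number of clouds on which $J$ makes an error is at most $Pm\epsilon_t=o(1)P$. So, with conditional probability at least $1/2$, deleting at most $\omega P$ clouds leaves a free list.

Fix the deleted set and apply (\ref{swap}) to each remaining cloud. This produces a factor at most $(1+\omega)^P$, times the probability that a new random list is free. In the new list each remaining pattern independently becomes a noisy simplex of class $\tau$ and size $d\le d_0$ with probability $\pi_d/[2(1+\omega)]$, and is deleted otherwise. If $\omega\le\delta/4$, the mean counts are at least $(1-\delta/2)\pi_dP/2$. Hoeffding's inequality and (\ref{count}) then bound the probability that (\ref{main}) fails by
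\[
2\sum_{i\le\omega P}\binom Pi\,(1+\omega)^P\,Ce^{-cP},
\]
where $C$ and $c$ do not depend on $\omega$ or $\Delta$. Choosing $\omega$ small, and then $\Delta_0$ small, completes the proof of (II).

Finally we return to the machines (\ref{gated}). They have $D>N$, so the perceptron does not show that our bound is tight for them. The following example shows that little is lost in a wide range of $\alpha$.

(III) {\it For each $0<\varepsilon<1$ there is $c_0>0$ with the following property. Let $\phi(\lambda)=\lambda$, fix $k\ge2$ and $1/c_0\le\alpha\le c_0k/\ln k$, and let $N\to\infty$ with $P=\lfloor\alpha N\rfloor$. With probability tending to one, some weights have input margin $\kappa=(1-\varepsilon)\sqrt{k/2\alpha}$ and satisfy, for all $\Delta>0$,}
\begin{equation}
\label{example}
\epsilon_t\le\Pr[\chi^2_{2k+1}>\kappa^2/\Delta^2].
\end{equation}

The right side is $\exp[-(\kappa^2+o(1))/2\Delta^2]$ as $\Delta\to0$. This is much smaller than the estimate $\exp(-{\rm const}/\Delta)$ of~\cite{BG} for the maximal margin weights on the same features. On the other hand $A(\kappa)>\kappa^2$, so (II) forbids any Borel map with $(k+1)N$ features from reaching $\kappa^2=(k+1)/\alpha$.

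To prove (III), write $\xi=(\lambda,x)$ with $x\in\R^{N-k}$. We use the field $\lambda\cdot Wx+J_0\cdot x$, where $W$ has $k$ orthonormal rows. It depends on at most $2k+1$ directions of the input, so (\ref{example}) follows from the input margin. Note that a small $c_0$ forces $\alpha$ and $k$ to be large, with $\alpha\le k$ and $\kappa^2\le k$.

Let $\Lambda$ have rows $\ell^\mu=\tau^\mu\lambda^\mu$, and let $X$ have rows $x^\mu$. We choose an orthonormalized Hebb rule,
\[
O=\Lambda(\Lambda^T\Lambda)^{-1/2},\quad S=(O^TXX^TO)^{1/2},\quad W=S^{-1}O^TX .
\]
Then $XW^T=OS+(1-OO^T)XW^T$. Given $\Lambda$ and $O^TX$, the last term has the law of $(1-OO^T)\Gamma$, with $\Gamma$ an independent standard Gaussian $P\times k$ matrix. In probability, $\Lambda^T\Lambda/P$ and $S^2/N$ differ from the identity by terms of order $N^{-1/2}$. We may therefore write
\[
u^\mu:=Wx^\mu=\ell^\mu/\sqrt\alpha+\gamma^\mu+e^\mu ,
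\]
where $\gamma^\mu$ are the rows of $\Gamma$ and $\sum_\mu|e^\mu|^2$ is bounded in probability.

Define the deficit $r(\ell,u)=(1-\min\ell'\cdot u')_+$, the minimum being taken over the ball of radius $\kappa$ around $(\ell,u)$. The function $\psi=(|\ell+u|-|\ell-u|)/2$ is $1$-Lipschitz, and $\ell\cdot u\ge\psi^2$ when $\psi\ge0$. So $r=0$ if $\psi\ge\kappa+1$. For $u=\ell/\sqrt\alpha+\gamma$ and small $c_0$,
\begin{align*}
\E\psi&=\frac{\E|\ell|}2\Big[\sqrt{1+(1+\alpha^{-1/2})^2}-\sqrt{1+(1-\alpha^{-1/2})^2}\Big]\\
&\ge(1-\varepsilon/2)\sqrt{k/2\alpha}.
\end{align*}
Gaussian concentration gives $\Pr[r>0]\le e^{-c\varepsilon^2k/\alpha}$, while $\E r^4\le Ck^4$, with absolute constants. By the Cauchy--Schwarz inequality, $\E r^2\le k^{-3}$ if $c_0$ is small. The terms $e^\mu$ change the vector ${\bf r}=(r(\ell^\mu,u^\mu))_\mu$ only by order $\sqrt{\ln N}$ in norm. The law of large numbers then yields $|{\bf r}|\le2\sqrt N/k$ with probability tending to one.

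The linear term repairs these deficits. It suffices to find $J_0$ with $|J_0|\le1/3\kappa$ and $|\tau^\mu J_0\cdot x^\mu-r_\mu|\le1/3$ for all $\mu$. The field times $\tau^\mu$ is then at least $1/3$ on the ball around $\xi^\mu$. Put $V(y)=|\sum_\mu y_\mu\tau^\mu x^\mu|$. By convex separation, such a $J_0$ exists if
\begin{equation}
\label{dual}
{\bf r}\cdot y\le V(y)/3\kappa+|y|_1/3\quad\text{for all }y\in\R^P .
\end{equation}
Let ${\cal T}$ be the set of unit vectors with $|y|_1\le\sqrt{N/\alpha}/32$. For a standard Gaussian $g\in\R^P$, truncate its coordinates at $t=4\sqrt\alpha$ and use $\E(|z|-t)_+^2\le3/16t^2$. This gives $w:=\E\sup_{\cal T}g\cdot y\le\sqrt N/4$. Gordon's inequality~\cite{Gordon} states that $\inf_{\cal T}V\ge\sqrt{N-k-1}-w-s$ with probability at least $1-e^{-s^2/2}$. So, with probability tending to one, $V\ge\sqrt N/2$ on ${\cal T}$. In that case every $y$ satisfies
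\[
\sqrt N\,|y|\le2V(y)+32\sqrt\alpha\,|y|_1 .
\]
Together with $|{\bf r}|\le2\sqrt N/k$, this implies (\ref{dual}) for large $k$, and proves (III).

To summarize, Gardner's formula plays for the input margin the role that Cover's plays for the capacity. On Gaussian patterns with random unbiased classes, no fixed map with $D$ features asymptotically exceeds the margin of a perceptron with $D$ inputs, and no Borel map exceeds its error exponent $\kappa_G^2/2$ at small noise. For the machines of Buhot and Gordon with $1\ll\alpha\ll k/\ln k$, the best exponent over gates and weights lies between $k/4\alpha$ and $k/2\alpha$ to leading order. We have not determined the exact optimum when $D>N$, nor treated biased classes or noise of arbitrary amplitude.

\end{document}
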